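# How much memory replaces foresight in the aggregate max problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the aggregate max problem of Becchetti and Koutsoupias, an algorithm stores a few items of a sliding window and earns the largest stored value at every step. We determine how many slots an online algorithm needs to be $(1+\epsilon)$-competitive against an offline algorithm with $h$ slots. For $h\ge2$ and $0<\epsilon\le1$, the answer is $\Theta(h\ln(1+\frac1{\epsilon h}))$. The lower bound holds for randomized algorithms, and a deterministic algorithm attains it. For fixed $h$, this is exponentially less than the $\Theta(1/\epsilon)$ slots needed against the window maximum. For $h=1$, the answer is $(1+o(1))\ln(1/\epsilon)/\ln\ln(1/\epsilon)$ as $\epsilon\to0$. In contrast, if items have individual lifetimes, and lifetimes and values are integers up to $N$, then $\Theta(\sqrt{h/\epsilon}\,\log N)$ slots are necessary and sufficient, provided $2\le h\le1/(8\epsilon)$ and $N\ge\epsilon^{-2}$.

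## 1 Introduction

A sliding window algorithm reads a stream in which only the last $n$ items matter, and it has room for far fewer than $n$ of them. Think of a display that receives one offer per step and shows the best offer that it has stored and that is still valid. It cannot always show the best valid offer, so we ask how much revenue it loses over the whole stream.

Becchetti and Koutsoupias [1] formalized this as the *online aggregate max problem*. They proved that the competitive ratio with $k$ slots is $1+\Theta(1/k)$, both against the true window maximum and against an offline algorithm with $k$ slots.

The agreement of these two ratios hides a difference. An online algorithm loses to the window maximum partly because it lacks space. It loses to an offline algorithm of the same size only because it lacks foresight. To measure the second loss separately, we give the offline algorithm $h$ slots and ask how many slots the online algorithm needs to catch up. The algorithm of [1] gets within a factor $1+\epsilon$ with $O(1/\epsilon)$ slots, whatever $h$ is. We show how far this can be improved.

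**Our contributions.** Our main result is that for $h\ge2$ and $0<\epsilon\le1$,
$$\Theta\!\left(h\ln\Big(1+\frac1{\epsilon h}\Big)\right)$$
slots are necessary and sufficient (Theorem 1). Thus the excess ratio behaves like $1/k$ while $k=O(h)$, and afterwards it decays exponentially in $k/h$. For $k=h$, our lower bound raises the coefficient of $1/k$ in the randomized lower bound of [1] from $1/66$ to $1/(3e^2)>1/23$.

The same techniques handle ratio exactly 1. If the window length and the largest integer value are both $N\ge h^2$, with $h\ge2$, then $\Theta(h\log N)$ slots are necessary and sufficient to do at least as well as every $h$-slot offline algorithm (Theorem 4). This also holds for the aggregate min problem, for which [1] proves an unbounded ratio with equal memories.

An adversary with one slot is weaker. The optimal deterministic ratio against it is $1+k^{-k\pm O(1)}$, and the optimal randomized ratio is $1+k^{-(1+o(1))k}$ (Theorem 5). The case $k=h=1$ is singled out as open in [1]. We do not close it, but we place the deterministic ratio between $6/5$ and $5/4$ (Proposition 1).

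Finally, the logarithmic dependence on $1/\epsilon$ fails when items have individual lifetimes. For that model we prove a tight bound that is polynomial in $1/\epsilon$, in the parameter range stated in the abstract (Theorem 6).

**Related work.** The closest work is [1]. Our first lower bound uses its idea of a decreasing stream followed by an unknown number of zeros. We know of no earlier trade-off between online and offline memory for this problem. Comparing memories of different sizes goes back to Sleator and Tarjan's analysis of paging [8].

The sliding window model is due to Datar, Gionis, Indyk and Motwani [5]. For values in $[1,M]$, the maximum can be approximated at every step with $O(\frac1\epsilon\log M)$ items; see [4, 2]. Our main algorithm borrows two devices. Cutting the stream into blocks of length $n$ and combining prefix and suffix maxima is standard for max filters [6]. Deleting the middle one of three nearby checkpoints is the mechanism of smooth histograms [2]. The new ingredients are the threshold that defines "nearby" and the analysis of its growth. Growing thresholds also appear in online clustering, where they give approximation guarantees with extra centers [7].

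We measure gains as areas of unions of rectangles. In multiobjective optimization this area is called the hypervolume, and Bringmann and Friedrich [3] study the competitive ratio of bounded archives for it. In our problem, the stored set must remain good after the future stream cuts away an unknown part of the area.

## 2 Model and notation

**Windowed streaming.** One item arrives at each step $t=0,1,\dots$. It has a nonnegative integer value $a_t$ and is *alive* at steps $t,\dots,t+n-1$. When values are not bounded, we also use rational values, which can be scaled to integers. As in [1], the online algorithm does not know when the stream ends, and nothing is earned after the end.

**Memory space.** A slot holds one alive item. An item that is rejected or dropped cannot be recovered. Our lower bounds allow unlimited bookkeeping besides the slots.

**Objective function.** The gain $g_t$ is the largest value in memory after item $t$ is processed, or 0 if the memory is empty. We write $\mathrm{ALG}=\sum_t g_t$. The largest total gain achievable offline with $h$ slots is $\mathrm{OPT}_h$.

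**Competitive analysis.** An algorithm is *$c$-competitive against $h$ slots* if $\mathrm{OPT}_h\le c\,E[\mathrm{ALG}]$ on every fixed stream. Let $\mathbf r(k,h)$ be the supremum over $n$ of the optimal ratio of randomized $k$-slot algorithms. Let $\mathbf r_{\rm det}(k,h)$ be its deterministic counterpart.

## 3 Competitive analysis against an adversary with $h$ slots

In this section we prove the following theorem, starting with the lower bound.

**Theorem 1.** *Let $h\ge2$ and $0<\epsilon\le1$. The least number of slots that allows competitive ratio $1+\epsilon$ against $h$ slots, for every window length, is $\Theta(h\ln(1+\frac1{\epsilon h}))$. This holds for both deterministic and randomized algorithms, with absolute constants.*

### 3.1 Randomized lower bound

For $0\le x\le n$, let $a^x$ be the stream $n,n-1,\dots,1$ followed by $x$ zeros. The offline algorithm spreads its slots over the first $x$ items. The online algorithm must choose one set of items that is good for all $x$.

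**Lemma 1.** *Let $q\ge1$ and $0\le s\le n$ be integers. Suppose a randomized $k$-slot algorithm satisfies $\mathrm{OPT}_{q+1}-E[\mathrm{ALG}]\le s^2/(2q)$ on every $a^x$. Then*
$$k+1\ \ge\ \frac{qs}{q+2s}+\frac q2\ln\frac{q+2n+2}{q+2s+2}.$$

*Proof.* Define the *loss* of an algorithm as the sum over all steps of the window maximum minus its gain. At step $n-1+i$, the oldest alive item is item $i$, of value $n-i$.

The offline algorithm can store item 0, cut $\{1,\dots,x\}$ into at most $q$ intervals of length at most $\lceil x/q\rceil$, and store their right endpoints. Its loss is at most $x(\lceil x/q\rceil-1)/2\le x^2/(2q)$.

The online memory at step $n-1$ does not depend on $x$. The positive indices in it, together with $n$, are the right endpoints of a partition of $\{1,\dots,n\}$ into at most $k+1$ intervals. Let $\ell(i)$ be the length of the interval containing $i$, and let $\bar\ell(i)=E[\ell(i)]$.

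Along an interval of length $\ell$, the online losses are at least $\ell-1,\ell-2,\dots,0$. Every prefix of this list has average at least $(\ell-1)/2$. So the online loss on $a^x$ is at least $\sum_{i\le x}(\ell(i)-1)/2$, and the hypothesis gives
$$\sum_{i=1}^x\bar\ell(i)\le x+\frac{x^2+s^2}{q}.\tag{1}$$

Put $\gamma(i)=1+2\max(i,s)/q$. For $x\ge s$, the right side of (1) is at most $\sum_{i\le x}\gamma(i)$. The weights $\gamma(i)^{-2}$ are nonincreasing, and they are constant for $i\le s$. Summation by parts therefore yields $\sum_{i=1}^n(\bar\ell(i)-\gamma(i))/\gamma(i)^2\le0$. Using the convexity of $1/z$ twice,
$$k+1\ \ge\ E\sum_{i=1}^n\frac1{\ell(i)}\ \ge\ \sum_{i=1}^n\frac1{\bar\ell(i)}\ \ge\ \sum_{i=1}^n\left(\frac1{\gamma(i)}-\frac{\bar\ell(i)-\gamma(i)}{\gamma(i)^2}\right)\ \ge\ \sum_{i=1}^n\frac1{\gamma(i)}.$$
The first $s$ terms of the last sum total $qs/(q+2s)$. The rest total at least $\int_{s+1}^{n+1}\frac{q\,dz}{q+2z}$. ∎

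**Theorem 2.** *Let $q$ be an integer with $1\le q\le h-1$, and let $0<\epsilon\le1/(3q)$. If $k$ slots allow randomized ratio $1+\epsilon$ against $h$ slots for every $n$, then*
$$k+1\ge\frac q4\ln\frac{e^2}{3q\epsilon}.\tag{2}$$
*Consequently, for $k\ge h\ge2$,*
$$\mathbf r(k,h)\ge1+\frac{1}{3(h-1)}\exp\Big(2-\frac{4(k+1)}{h-1}\Big).$$
*In particular, $\mathbf r(k,k)\ge1+(1-o(1))/(3e^2k)$.*

*Proof.* No algorithm gains more than $3n^2/2$ on $a^x$. So $\mathrm{OPT}_{q+1}-E[\mathrm{ALG}]\le3\epsilon n^2/2$, and Lemma 1 applies with $s=\lceil n\sqrt{3q\epsilon}\,\rceil$. Letting $n\to\infty$ gives (2).

For the second claim, take $q=h-1$ and solve (2) for $\epsilon$. If $\epsilon>1/(3q)$, the claim is immediate because the exponent is negative. ∎

### 3.2 Deterministic upper bound

We call our algorithm *credit-merge*. Where it has stored items more densely than any $h$-slot algorithm can, it is ahead of the adversary. It spends this credit by storing later items more sparsely. This is safe because the credit is collected before any loss on those later items can occur.

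Cut the stream into blocks of $n$ steps. Represent an item by the point $(x,y)$, where $x\in\{0,\dots,n-1\}$ is its position in its block and $y$ is its value. The item is alive at position $i$ of the next block exactly when $i<x$. Its *rectangle* is $[0,x)\times[0,y)$. For a set $H$ of items, $R(H)$ is the union of their rectangles. We write $|\cdot|$ for area.

For the current block the algorithm keeps a stack $S=(s_0,\dots,s_m)$, where $s_j=(x_j,y_j)$. Positions increase and values strictly decrease along the stack. Let $V=y_0$, and let $\eta>0$ be a parameter that may depend on $V$. If $V=0$, the stack has one item and $\eta$ is not used.

Whenever the indices exist, define
$$\tau_i=x_{2i+2}-x_{2i},\qquad\delta_i=y_{2i}-y_{2i+2},\qquad c_i=\tau_{i-1}\delta_i.$$
The numbers $c_1,c_2,\dots$ are the *credits*. Let $\mathcal C_p$ be the multiset consisting of $c_1,\dots,c_p$ and $2h$ copies of $\eta$. Set
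$$\Lambda_p=\eta+\frac1h\big(\text{sum of the $p$ smallest elements of }\mathcal C_p\big),\qquad\lambda_j=\Lambda_{\max(0,\lfloor j/2\rfloor-1)}.$$
The threshold $\lambda_j$ depends only on $s_0,\dots,s_j$, and it is nondecreasing in $j$.

```
CreditMerge, on arrival of item z:
  if z starts a block then
     freeze the current stack and start an empty one
  pop every item whose value is at most that of z
  push z                        {the stack is now s[0..m]}
  while m ≥ 2 and (x[m]-x[m-2])·(y[m-2]-y[m]) ≤ λ[m-2] do
     delete s[m-1]              {m decreases by one}
```
**Fig. 1.** Credit-merge. The memory holds the current stack and the alive items of the last frozen stack.

The bottom of the stack is a maximum of the block so far, and the top is the newest item. Every item of the block that arrived after $s_j$ has value less than $y_j$.

Let $L$ be the *lost region*: the union of the rectangles of all items of the block so far, minus $R(S)$. The facts just listed imply that $L$ lies in the union of the boxes
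$$B_j=[x_j,x_{j+1})\times[y_{j+1},y_j),\qquad 0\le j<m.$$
They also imply that an item's rectangle can meet $B_j$ only if its position lies strictly between $x_j$ and $x_{j+1}$.

**Lemma 2.** *After every step,*

1. *$(x_{j+2}-x_j)(y_j-y_{j+2})>\lambda_j$ for $0\le j\le m-2$;*
2. *$|L\cap B_j|\le\lambda_j$ for $0\le j<m$.*

*Proof.* The loop enforces the first claim for the top triple. The other surviving triples and their thresholds are unchanged.

For the second claim, popping and pushing cannot enlarge $L$, because the rectangle of $z$ contains those of the popped items. Suppose $z$ lands on $s_j$. The part of $L$ in the new $B_j$ was in the old $B_j$, or is empty if nothing was popped. A deletion in the loop changes $L$ only inside the merged box, whose whole area is at most its threshold. ∎

Call a region $U$ of the positive quadrant *monotone* if $(x,y)\in U$, $0\le x'\le x$ and $y'\ge y$ imply $(x',y')\in U$.

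**Lemma 3.** *For every monotone $U$ and every set $H$ of at most $h$ items of the block so far,*
$$|R(H)\cap U|\le|R(S)\cap U|+3h\eta.$$

*Proof.* We have $R(H)\setminus R(S)\subseteq L$. If $U$ meets no box, we are done. Otherwise let $j$ be the largest index for which $U$ meets $B_j$, and put $p=\max(0,\lfloor j/2\rfloor-1)$. Each rectangle of $H$ meets at most one box, so Lemma 2 gives
$$|(R(H)\setminus R(S))\cap U|\le h\lambda_j=h\Lambda_p.\tag{3}$$

For $1\le i\le p$, let $C_i=[x_{2i-2},x_{2i})\times[y_{2i+2},y_{2i})$. These rectangles are disjoint, have areas $c_i$, and lie in $R(S)$. They also lie in $U$, because $U\supseteq[0,x_j)\times[y_j,\infty)$ and $2i+2\le j$.

An item whose rectangle meets $C_i$ has position greater than $x_{2i-2}$. Its value exceeds $y_{2i+2}$, so its position is less than $x_{2i+2}$. Each item therefore meets at most two of the $C_i$, and $R(H)$ meets at most $2h$ of them.

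Let $Z$ be the total area of the $C_i$ that $R(H)$ misses. Their credits, together with at most $2h$ copies of $\eta$, form $p$ elements of $\mathcal C_p$. Hence $h\Lambda_p\le h\eta+Z+2h\eta$. Since $Z\le|(R(S)\setminus R(H))\cap U|$, the lemma follows from (3). ∎

It remains to bound the size of the stack. Individual credits can be tiny, and the $2h$ largest elements of $\mathcal C_p$ are excluded from the threshold. A multiplicative potential handles both difficulties.

**Lemma 4.** *Let $w=\sqrt{nV/\eta}\,/(2h)$. The stack has at most $4h+4+12h\log_2(1+w)$ items.*

*Proof.* Assume $m\ge2$ and put $p=\lfloor m/2\rfloor-1$. By Lemma 2, $\tau_0\delta_0>\eta$, and $\tau_i\delta_i>\Lambda_{i-1}$ for $1\le i\le p$. Define
$$\Psi_i=\Lambda_i^{2h}\cdot\big(\text{product of the $2h$ largest elements of }\mathcal C_i\big).$$

Let $d$ be the smallest number among $c_i$ and the $2h$ largest elements of $\mathcal C_{i-1}$. Inserting $c_i$ multiplies the product by $c_i/d$, and $\Lambda_i=\Lambda_{i-1}+d/h$. Since $(1+z/h)^{2h}\ge(1+z)^2\ge4z$ for $z\ge0$,
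$$\frac{\Psi_i}{\Psi_{i-1}}\ \ge\ \frac{4d}{\Lambda_{i-1}}\cdot\frac{c_i}d\ =\ \frac{4\tau_{i-1}\delta_i}{\Lambda_{i-1}}\ >\ \frac{4\tau_{i-1}}{\tau_i}.$$
These ratios telescope. As $\Psi_0=\eta^{4h}$, $\tau_0>\eta/V$ and $\tau_p\le n$, we get
$$\Psi_p\ge4^p\,\eta^{4h}\,\frac{\eta}{nV}.\tag{4}$$

In the other direction, Cauchy–Schwarz gives $\sum_i\sqrt{c_i}\le\sqrt{nV}$. So the square roots of the elements of $\mathcal C_p$ sum to at most $2hA$, where $A=\sqrt\eta\,(1+w)$. By the AM–GM inequality, the product of the $2h$ largest elements is at most $A^{4h}$. Every other element has square root at most $A$, so those elements sum to at most $2hA^2$. Thus $\Lambda_p\le3A^2$ and
$$\Psi_p\le9^h\eta^{4h}(1+w)^{8h}.\tag{5}$$

Finally, $nV/\eta=(2hw)^2\le(1+w)^{4h}$. So (4) and (5) give $4^p\le9^h(1+w)^{12h}$, and hence $p\le2h+6h\log_2(1+w)$. The stack has at most $2p+4$ items. ∎

**Theorem 3.** *With $\eta=\epsilon nV/(6h)$, credit-merge is $(1+\epsilon)$-competitive against $h$ slots and uses $O(h\log(2+\frac1{\epsilon h}))$ slots.*

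*Proof.* The memory bound is Lemma 4 for two stacks, with $w=\sqrt{3/(2\epsilon h)}$.

During the first block the algorithm earns the window maximum. Consider a later block, of which $T\le n$ steps occur. Let $S$ and $V$ be the final stack and the maximum value of the preceding block. Let $H$ be the offline memory at the end of that preceding block. Let $\mu(i)$ be the largest value at positions $0,\dots,i$ of the current block. The region
$$U=\{(x,y):0\le x<T,\ y\ge\mu(\lfloor x\rfloor)\}$$
is monotone.

In the current block, credit-merge earns $\sum_{i<T}\mu(i)+|R(S)\cap U|$. The offline algorithm earns at most $\sum_{i<T}\mu(i)+|R(H)\cap U|$. By Lemma 3,
$$\text{offline gain in the block}-\text{online gain in the block}\le3h\eta.\tag{6}$$
With our choice of $\eta$, the right side is $\epsilon nV/2$.

The difference in (6) can be positive only if the bottom item of $S$ expires before the stream ends. In that case credit-merge earns at least $V$ at each of the $n$ steps of that item's life. Charge the difference evenly to these steps, at most $\epsilon g_t/2$ to step $t$. The items alive at any step belong to at most two blocks, so each step is charged at most twice. Hence $\mathrm{OPT}_h-\mathrm{ALG}\le\epsilon\,\mathrm{ALG}$. ∎

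*Proof of Theorem 1.* Write $F=h\ln(1+\frac1{\epsilon h})$, and note that $F\le1/\epsilon$.

If $\epsilon h\le1$, Theorem 3 uses $O(F)$ slots. If $\epsilon h>1$, then $F\ge(\ln2)/\epsilon$. In that case we use partition-greedy, which with $k$ slots has ratio $k/(k-1)$ against the window maximum [1, Theorem 2]. (That analysis takes $k$ to divide $n$. In general, use parts of length $\lceil n/k\rceil$. After each arrival, a value at least as large then stays in memory for at least $(k-1)n/k$ steps or until the stream ends. Counting, for each threshold, the steps at which the gain exceeds it gives the same ratio.)

For the lower bound we may assume $\epsilon\le1/3$, since otherwise $F<3$. Apply (2) with $q=\min(h-1,\lfloor1/(3\epsilon)\rfloor)$. If $q=\lfloor1/(3\epsilon)\rfloor$, then $k+1\ge q/2\ge1/(12\epsilon)\ge F/12$. If $q=h-1$, then $q\ge h/2$ and $e^2/(3q\epsilon)\ge1+1/(\epsilon h)$, so $k+1\ge F/8$. ∎

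## 4 Other adversaries and variants of the problem

We next consider ratio exactly one, an adversary with a single slot, and individual lifetimes.

### 4.1 Ratio one and the aggregate min problem

Let the values lie in $\{0,\dots,M\}$. In the aggregate min problem, an algorithm pays at every step the smallest value in its memory, or $M$ if the memory is empty.

**Theorem 4.** *Let $h\ge2$. For both aggregate max and aggregate min, a deterministic algorithm with $O(h\log(2+nM/h))$ slots is 1-competitive against $h$ slots. If $n=M=N\ge h^2$, every randomized 1-competitive algorithm needs $\Omega(h\log N)$ slots.*

*Proof.* The substitution $a\mapsto M-a$ turns a gain $g_t$ into a cost $M-g_t$. It preserves 1-competitiveness, so we treat only aggregate max.

Run credit-merge with $\eta=1/(4h)$. The left side of (6) is an integer and is at most $3/4$, so it is at most 0. Lemma 4 applies with $w\le\sqrt{nM/h}$.

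For the lower bound, Lemma 1 with $s=0$ and $q=h-1$ gives
$$k+1\ge\frac{h-1}2\ln\Big(1+\frac{2N}{h+1}\Big)\ge\frac{h-1}4\ln N.\qquad∎$$

### 4.2 An adversary with one slot

To store a new item, a one-slot adversary must give up the rest of the life of its current item. The online algorithm can exploit this, and the excess ratio then decays faster than exponentially.

**Theorem 5.** *For $k\ge7$,*
$$\frac{(k+3)^{-(k+1)}}{2k+2}\ \le\ \mathbf r_{\rm det}(k,1)-1\ \le\ 16\,(k-4)^{-(k-4)}.$$
*Moreover, $\mathbf r(k,1)=1+k^{-(1+o(1))k}$. Thus, with or without randomization, ratio $1+\epsilon$ against one slot takes $(1+o(1))\ln(1/\epsilon)/\ln\ln(1/\epsilon)$ slots as $\epsilon\to0$.*

*Proof. Lower bounds.* Take $n>k$, and number the steps from 1. Let $\pi=1$ for a deterministic algorithm and $\pi=1-k/n$ for a randomized one. Put $b=(n+2)/\pi$ and $D_i=b^{\,i-n-1}$, so that $D_{n+1}=1$. Present the values $1-D_1,\dots,1-D_n$, followed by zeros.

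Some item $i\le n$ is absent from memory at step $n$ with probability at least $\pi$. End the stream at step $T=n+i-1$. If item $i$ is absent, the last gain is at most $1-D_{i+1}$. Hence $E[\mathrm{ALG}]\le T-(n+2)D_i$.

The adversary accepts items $1,\dots,i$ in turn and keeps item $i$. It earns $T-\sum_{j<i}D_j-nD_i\ge T-(n+1)D_i$. The ratio is therefore at least $1+b^{-n}/(2n)$. Take $n=k+1$ in the deterministic case. In the randomized case take $n=k+\lceil k/\ln k\rceil$, so that $b=O(k\ln k)$.

*The algorithm.* Let $\epsilon=16(k-4)^{-(k-4)}$. Keep one stack $s_0,\dots,s_m$ for the whole stream, with increasing arrival times $t_j$ and decreasing values $v_j$. Expired entries stay in the stack for the analysis only; they occupy no slot.

For $j<m$, let $u_j$ be the largest value that arrived after $t_j$. We will have $v_{j+1}\le u_j<v_j$. For $1\le j<m$, put $\Delta_j=u_{j-1}-u_j>0$, and call $s_j$ *redundant* if either

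- (a) $s_{j-1}$ is alive and $\Delta_j\le\epsilon u_j$; or
- (b) $j\ge2$, $s_{j-2}$ is alive, and $(t_j-t_{j-1})\Delta_j\le(n-t_j+t_{j-2})\Delta_{j-1}$.

When an item arrives, pop all entries of no larger value and push it. Then delete $s_{m-1}$ if $m\ge2$, $u_{m-1}=v_m$, and $s_{m-1}$ is redundant.

No entry is redundant after a step. Indeed, after the push, only $u_{m-1}$ can be new or changed, and in that case it equals $v_m$ and the test is made. A deletion changes no data of lower entries, and expirations cannot create redundancy.

We also maintain the following invariant. Every item with arrival time $t\in(t_i,t_{i+1})$ and value $v>v_{i+1}$ satisfies either $v\le(1+\epsilon)v_{i+1}$, or $i\ge1$ and
$$(t-t_i)(v-v_{i+1})\le(n-t+t_{i-1})(v_{i-1}-v).\tag{7}$$
Popping and pushing can only raise the value of the successor of a surviving entry, and it subjects no new item to the invariant. When $s_j$ is deleted, the new successor of $s_{j-1}$ has value $u_j$. The items concerned therefore have $t\le t_j$ and $v\le u_{j-1}$. Then (a) gives the first alternative, and (b) gives (7) because $\Delta_{j-1}\le v_{j-2}-v$.

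*The ratio.* Suppose the adversary holds an item of value $v$ during an interval $I$ that starts at the item's arrival time $t$. It suffices to show that $v|I|$ is at most $1+\epsilon$ times the online gain on $I$.

Choose $t^*\in I$ with the smallest online gain, and assume $g_{t^*}<v$. In the stack at step $t^*$, all entries that arrived at or after $t$ are alive, so their values are below $v$. The bottom entry is a maximum of the stream so far. Hence for some $i$ we have $t_i<t<t_{i+1}$ and $v_{i+1}\le g_{t^*}<v<v_i$. In particular, $s_i$ has expired by step $t^*$.

If $v\le(1+\epsilon)v_{i+1}$, we are done. Otherwise (7) holds. The entries $s_{i-1}$ and $s_i$ were stored throughout their lives. So during the first $n-t+t_{i-1}$ steps of $I$, the online gain exceeds $v$ by at least $v_{i-1}-v$. It falls below $v$ only after $s_i$ expires. This happens on at most $t-t_i$ steps, by at most $v-v_{i+1}$ each time. By (7), the surplus covers the deficit.

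*The memory.* Suppose more than $k$ entries are alive. Renumber the alive entries $s_0,\dots,s_m$, so $m\ge k\ge7$. Put $\sigma_j=(t_j-t_{j-1})/n$; these numbers sum to less than 1. No entry is redundant, so $\Delta_1>\epsilon u_1$ and condition (b) fails for $2\le j<m$. Also $\Delta_{m-1}\le u_1$. Hence
$$\frac1\epsilon>\frac{\Delta_{m-1}}{\Delta_1}>\prod_{j=2}^{m-1}\frac{1-\sigma_{j-1}-\sigma_j}{\sigma_j}.$$

Call $j$ *bad* if $\sigma_{j-1}+\sigma_j>1/2$. Any two bad indices are consecutive, so there are at most two, and they involve at most three of the $\sigma$'s. Choose distinct $l,l'\in\{2,\dots,m-1\}$ such that $\sigma_l$ and $\sigma_{l'}$ are not involved. The product of the bad numerators is at least $\sigma_l\sigma_{l'}$.

The other numerators have product at least $1/16$, because $1-z\ge4^{-z}$ on $[0,1/2]$. By AM–GM, the $m-4$ denominators other than $\sigma_l,\sigma_{l'}$ have product at most $(m-4)^{-(m-4)}$. Thus $1/\epsilon>(m-4)^{m-4}/16$, contradicting $m\ge k$. ∎

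We now give the online algorithm a single slot as well.

**Proposition 1.** $6/5\le\mathbf r_{\rm det}(1,1)\le5/4$.

*Proof.* For the lower bound take $n=100$, and let unspecified items have value 0. Present value 100 at step 0 and value 65 at step 55. If the algorithm rejects 65, run until it expires; the ratio is at least $12000/10000$. Otherwise present value 55 at step 89. If the algorithm rejects it, run until it expires; the ratio is at least $14400/12000$. If it accepts, stop after step 99; the ratio is at least $10000/8315>6/5$.

For the upper bound, rescale time so that a step lasts $1/n$. An algorithm holding value $v$ of age $\alpha$ accepts any new value of at least $\theta(\alpha)v$, where
$$\theta(\alpha)=\begin{cases}1-\frac{\alpha}{4(1-\alpha)}&0\le\alpha\le\frac12,\\ \frac54-\alpha&\frac12<\alpha<1,\\ 0&\alpha=1.\end{cases}$$
It accepts the first item, so it always holds an item.

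Suppose it accepts value $v$ at time $t$, having earned $G$ so far. We claim that every one-slot schedule of the items seen so far earns at most $\frac54G+vz$ by time $t+z$, for $0\le z\le1$. This is true for the first item. Items rejected while $v$ is held have value at most $v$, so they preserve the bound. Applied to the last accepted item, the claim gives ratio $5/4$.

Let the next acceptance occur at age $\alpha$. A schedule that switches to the new item satisfies the new claim. Any other schedule earns by time $t+\alpha+z$ at most
$$\tfrac54G+v\big(\beta+\theta(\beta)\min(\alpha+z-\beta,1)\big).$$
Here $t+\beta$ is the arrival time of its last item, with $\beta=0$ if that item arrived by time $t$. We need this to be at most $\frac54(G+\alpha v)+\theta(\alpha)vz$.

The inequality holds at $z=0$. The displayed bound is linear in $z$ up to $z=1+\beta-\alpha$ and constant afterwards, so it suffices to check
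$$\beta+\theta(\beta)\le\tfrac54\alpha+\theta(\alpha)(1-\alpha+\beta)\qquad(0\le\beta<\alpha).$$
The left side is always at most $5/4$, with equality for $\beta\ge1/2$. This settles $\alpha=1$. Since the right side is nondecreasing in $\beta$, it also lets us assume $\beta\le1/2$. The left side is then at most $1+\frac34\beta-\frac14\beta^2$.

For $\alpha\le1/2$, the right side is $1+\theta(\alpha)\beta\ge1+\frac34\beta$. For $1/2<\alpha<1$, it equals $1+\frac34\beta-\frac14\beta^2+(\alpha-\frac12-\frac\beta2)^2$. ∎

### 4.3 Items with individual lifetimes

Now each item arrives with a value in $\{0,\dots,N\}$ and a lifetime $\ell\in\{1,\dots,N\}$, and it is alive for $\ell$ steps. Without such bounds, the deterministic ratio is unbounded [1, Theorem 3].

**Theorem 6.** *Let $2\le h\le1/(8\epsilon)$ and $N\ge\epsilon^{-2}$. With individual lifetimes, $\Theta(\sqrt{h/\epsilon}\,\log N)$ slots are necessary and sufficient for ratio $1+\epsilon$ against $h$ slots. The upper bound is deterministic, and the lower bound holds for randomized algorithms.*

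*Proof. Lower bound.* Let $q=h-1$ and $\rho=\sqrt{q/(8\epsilon)}>q$. Let $r$ be the largest multiple of $q$ strictly below $\rho$, so $\rho/2\le r\le\sqrt N$. Put $J=\lfloor\frac16\log_2N\rfloor\ge1$.

The first phase presents items $(s,j)$, for $0\le s<J$ and $1\le j\le r$, in lexicographic order. Item $(s,j)$ has value $2^{J-1-s}(2r+1-j)$, which exceeds all later values of this phase by at least $2^{J-1-s}$. The time after this phase is divided into consecutive *periods*, one per item and in the same order. The period of $(s,j)$ has length $4^sJ$, and the item expires at the end of it. All values and lifetimes are at most $r8^J\le N$.

For each $s$, split the items $(s,\cdot)$ into groups of $q$ consecutive items. Suppose $k\le Jr/2$. At the end of the first phase, some group $Q$ has in expectation at least $q/2$ items absent from memory. Let $s$ be its first coordinate.

Complete the stream as follows. At every step of a period preceding those of $Q$, present an item of lifetime 1 with the value of that period's item. During the periods of $Q$, present zeros. Then stop.

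The adversary stores $Q$ in $q$ slots. It uses its last slot for item $(0,1)$ during the first phase, and then for the items of lifetime 1. It earns the largest alive value at every step, and
$$\mathrm{OPT}_h\le Jr\cdot2^Jr+\sum_{s'=0}^sr\cdot4^{s'}J\cdot2^{J-s'}r=2^{J+s+1}Jr^2.$$
Each absent item of $Q$ costs the online algorithm at least $2^{J-1-s}\cdot4^sJ$. Hence
$$\mathrm{OPT}_h-E[\mathrm{ALG}]\ge\frac q{8r^2}\mathrm{OPT}_h>\epsilon\,\mathrm{OPT}_h.$$
Ratio $1+\epsilon$ therefore requires $k>Jr/2=\Omega(\sqrt{h/\epsilon}\,\log N)$.

*Upper bound.* Let $\delta=\frac12\sqrt{\epsilon/h}$. For each value class $[(1+\delta)^i,(1+\delta)^{i+1})$, store the item that expires last.

In addition, for an item with lifetime $\ell$ and last alive step $d$, let $w$ be the largest power of two not exceeding $\max(1,\delta\ell)$. The item's *time class* is $(w,\lfloor d/w\rfloor)$. Each time class has a slot, which accepts an item of that class whenever it is empty or holds a smaller value. Since $\ell<2w/\delta$, only $O(1/\delta)$ time classes per $w$ contain alive items at any step. In total we use $O(\delta^{-1}\log N)$ slots.

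Consider an item of value $v$. No member of its time class expires before the end of step $w\lfloor d/w\rfloor$. So the online gain is at least $v$ throughout the item's life, except possibly in its last $w-1\le\delta\ell$ steps. In those steps, its value class guarantees at least $(1-\delta)v$.

Charge each online deficit to the adversary's best item at that step. An item is charged at most $\delta^2v\ell$, and only if the adversary holds it for at least $\ell/2$ steps. The sum over the adversary's items of value times holding time is at most $h\,\mathrm{OPT}_h$. Thus
$$\mathrm{OPT}_h-\mathrm{ALG}\le2\delta^2h\,\mathrm{OPT}_h=\tfrac\epsilon2\,\mathrm{OPT}_h,$$
which gives ratio at most $1+\epsilon$. ∎

## 5 Conclusions and open problems

We determined, up to constant factors, the memory that an online algorithm needs to approach an offline algorithm of any given size in the aggregate max problem. With a common window, the dependence on $1/\epsilon$ is at most logarithmic for fixed $h$. With individual lifetimes and $h\ge2$, it is polynomial.

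Several constants remain open: the one in Theorem 1, the coefficient of $1/k$ in $\mathbf r(k,k)$, and the exact value of $\mathbf r_{\rm det}(1,1)$. Theorem 6 does not cover a one-slot adversary. It would also be interesting to find the corresponding trade-off for aggregates of several largest values, an objective proposed in [1].

## References

1. L. Becchetti and E. Koutsoupias. Competitive analysis of aggregate max in windowed streaming. In *Proc. ICALP*, pages 156–170, 2009.
2. V. Braverman and R. Ostrovsky. Smooth histograms for sliding windows. In *Proc. FOCS*, pages 283–293, 2007.
3. K. Bringmann and T. Friedrich. Convergence of hypervolume-based archiving algorithms. *IEEE Transactions on Evolutionary Computation*, 18(5), 2014.
4. T. M. Chan and B. S. Sadjad. Geometric optimization problems over sliding windows. In *Proc. ISAAC*, pages 246–258, 2004.
5. M. Datar, A. Gionis, P. Indyk, and R. Motwani. Maintaining stream statistics over sliding windows. *SIAM Journal on Computing*, 31(6):1794–1813, 2002.
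6. J. Gil and M. Werman. Computing 2-D min, median, and max filters. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 15(5):504–507, 1993.
7. E. Liberty, R. Sriharsha, and M. Sviridenko. An algorithm for online k-means clustering. In *Proc. ALENEX*, 2016.
8. D. D. Sleator and R. E. Tarjan. Amortized efficiency of list update and paging rules. *Communications of the ACM*, 28(2):202–208, 1985.
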